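# On the number of local maxima of a weighted linear plus linear fractional problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without pseudoconcavity, the sum of a linear and a linear fractional function may have exponentially many local maxima on a polytope. We determine how many can persist when the weight of the linear term ranges over an interval of positive numbers. Local maxima are counted by the value of the linear term, and averages are taken on a logarithmic scale. Let $R$ bound the logarithmic range of the denominator divided by that of the weight. With $n\ge3$ variables and $m\ge 3n$ inequalities, the mean number of local maxima is $O((1+R)\,n\log(m/n))$. We construct problems attaining this order whenever $n\log(m/n)$ exceeds a fixed multiple of $1+|\log R|$. If moreover $R\ge2$, they attain it for every weight in the interval. For rational data, we also give an exact method which solves, on average over the weight, a number of linear programs polynomial in the input length and linear in $1+R$.

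**Key words:** Fractional programming, local maxima, lower bounds, smoothed analysis.

**2020 Mathematics Subject Classification** 90C32, 90C26, 90C60

## 1 Introduction

The transformation of Charnes and Cooper [4] reduces the maximization of a positively weighted sum of two linear ratios on a polytope to the problem

$$P_\alpha:\ \max f_\alpha(x)=\alpha\, h^Tx+\frac{c^Tx+c_0}{d^Tx+d_0},\quad x\in S,$$

where $\alpha>0$ and $S$ is a nonempty polytope on which the denominator is positive. Carosi and Martein [3] characterize the pseudoconcavity of the objective function on the half-space where the denominator is positive. For that case, in which local maxima are global, they give a simplex-like method. They observe that its number of iterations depends on the weight of the linear term, and they leave open the general case, where the obstacle is the presence of several local maxima.

The general problem is NP-hard (Matsui [10]). It can be solved by parametric simplex methods [2, 9], but a parametric linear program may have exponentially many stability intervals [12]. Approximation schemes exist under sign assumptions [5, 11]. The earlier result closest to our point of view is the smoothed analysis of low-rank quasiconcave minimization by Kelner and Nikolova [8]. They perturb the subspace on which the objective depends and bound the number of vertices of the projected polytope. In $P_\alpha$ only one number varies, and the projection of $S$ on the span of $h,c,d$ does not change.

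In this paper we ask how much of the local-global property survives without pseudoconcavity. We answer by finding the largest possible number of local maxima, averaged over $\alpha$, up to a constant factor (Theorem 4.3, under the restrictions stated in the abstract). For instance, let $\alpha\in[1,2]$, let the denominator lie between 1 and 4, and let $S$ be given by $m$ inequalities. Then the mean is at most $20m+61$. For each multiple $m\ge32$ of 16, there is such a problem with at least $m/16-1$ local maxima for *every* $\alpha\in[1,2]$. We know of no earlier bounds of this kind for a varying weight. The dependence on $m$ disappears when $\{h,c,d\}$ has rank at most 2, as it does in all the cases solved in [3].

We first establish some inequalities between stationary points. We then derive the upper bound, construct the matching examples, and describe a solution method.

## 2 On the stationary points of a generalized fractional function

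Set
$$t(x)=h^Tx,\qquad z(x)=d^Tx+d_0,\qquad r(x)=\frac{c^Tx+c_0}{z(x)}.$$
We call $t(x)$ the *level* of $x$. For $\xi\in\Re$, define

$$\Omega_\xi(y,x)=\xi\,(t(y)-t(x))+z(x)z(y)\,(r(y)-r(x)),$$

$$\Sigma(\xi)=\{x\in S:\ \Omega_\xi(y,x)\le0\ \ \forall y\in S\}.$$

Since $zr$ is affine, $\Omega_\xi$ is affine in each argument. It is also skew-symmetric. The set $\Sigma(\xi)$ is compact and convex, so its levels form a closed interval $I(\xi)$.

We call $(x,\alpha)$, with $x\in S$ and $\alpha>0$, a *stationary pair* if $(y-x)^T\nabla f_\alpha(x)\le0$ for all $y\in S$. Every local maximum point of $P_\alpha$ gives such a pair. The *index* of the pair is
$$\xi=\alpha\,z(x)^2 .$$
This is the role played by $\xi_{B_k}$ in Step 2 of the algorithm for Case II in [3]. Since $(y-x)^T\nabla r(x)=z(y)(r(y)-r(x))/z(x)$, the pair is stationary if and only if $x\in\Sigma(\xi)$. In particular, a stationary point maximizes $r$ among the feasible points of its level.

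We abbreviate $t(x')$ by $t'$, $z(x_i)$ by $z_i$, and so on. For $t\ne t'$ we set
$$\eta(x,x')=\frac{zz'(r-r')}{t'-t}.$$

**Lemma 2.1** *Let $x\in\Sigma(\xi)$ and $x'\in\Sigma(\xi')$. If $t=t'$, then $r=r'$. If $t<t'$, then $\xi\le\eta(x,x')\le\xi'$.*

**Proof** The inequalities $\Omega_\xi(x',x)\le0$ and $\Omega_{\xi'}(x,x')\le0$ read $\xi(t'-t)\le zz'(r-r')\le\xi'(t'-t)$. □

Thus the index is monotone in the level. The weight need not be, but its oscillation is limited. Define a *chain* as a finite sequence of stationary pairs in which levels and indices are nondecreasing and no three terms have the same level.

**Lemma 2.2** *Let $(x_i,\alpha_i)$, $i=1,2,3$, be a chain with indices $\xi_i$. Set $\rho=\xi_3/\xi_1$ and $\lambda=(t_2-t_1)/(t_3-t_1)$. Then*
$$\rho^{-2}\min(\alpha_1,\alpha_3)\le\alpha_2\le\rho^{2}\max(\alpha_1,\alpha_3).\tag{2.1}$$
*If $\rho=1$, then $z_2=(1-\lambda)z_1+\lambda z_3$.*

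**Proof** By Lemma 2.1, for $i<j$ there is $\eta_{ij}\in[\xi_i,\xi_j]$ with $z_iz_j(r_i-r_j)=\eta_{ij}(t_j-t_i)$. Multiplying $r_1-r_3=(r_1-r_2)+(r_2-r_3)$ by $z_1z_2z_3/(t_3-t_1)$, we get
$$\eta_{13}z_2=(1-\lambda)\eta_{23}z_1+\lambda\eta_{12}z_3 .$$
This proves the last assertion. Substituting $z_i=\sqrt{\xi_i/\alpha_i}$ gives
$$\alpha_2^{-1/2}=(1-\lambda)\frac{\eta_{23}\sqrt{\xi_1/\xi_2}}{\eta_{13}}\,\alpha_1^{-1/2}+\lambda\frac{\eta_{12}\sqrt{\xi_3/\xi_2}}{\eta_{13}}\,\alpha_3^{-1/2}.$$
In both fractions, the numerator and the denominator belong to $[\xi_1,\xi_3]$. The fractions therefore lie in $[\rho^{-1},\rho]$, and (2.1) follows. □

The next proof adapts the halving argument familiar from the study of functions with small second differences [14].

**Lemma 2.3** *If $(x_j,\alpha_j)$, $j=0,\dots,q$, is a chain and $q\le2^k$, then*
$$\sum_{j=1}^{q}\Big|\ln\frac{\alpha_j}{\alpha_{j-1}}\Big|\le\Big|\ln\frac{\alpha_q}{\alpha_0}\Big|+4k\ln\frac{\xi_q}{\xi_0}.$$

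**Proof** We use induction on $k$, the case $q\le1$ being trivial. Let $q\ge2$, $i=\lfloor q/2\rfloor$ and $\Lambda=\ln(\xi_q/\xi_0)$. By (2.1), $\ln\alpha_i$ is within $2\Lambda$ of the interval with ends $\ln\alpha_0$ and $\ln\alpha_q$. Hence
$$|\ln(\alpha_i/\alpha_0)|+|\ln(\alpha_q/\alpha_i)|\le|\ln(\alpha_q/\alpha_0)|+4\Lambda.$$
Applying the induction hypothesis to the two halves of the chain adds $4(k-1)\Lambda$ in total. □

Let $\mathcal E$ be the set of the positive numbers $\eta(v,v')$, where $[v,v']$ is an edge of $S$ on which $t$ is not constant. The next lemma uses a slicing argument like that of [3, Theorem 3.1].

**Lemma 2.4** *If two stationary pairs have levels $t'<t''$, then $[t',t'']\subseteq\bigcup_{\xi\in\mathcal E}I(\xi)$.*

**Proof** The union is closed, so it suffices to consider $\tau\in(t',t'')$ which is not the level of a vertex. On the slice $S\cap\{t=\tau\}$, the ratio $r$ is maximized at a vertex $x$ of the slice. This point is interior to an edge $[v,v']$ of $S$ on which $t$ is not constant.

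The affine function $y\mapsto z(x)z(y)(r(y)-r(x))$ has maximum 0 on the slice. Linear programming duality gives a multiplier $\xi$ for the constraint $t=\tau$ such that $x\in\Sigma(\xi)$. Since $\tau>t'$, Lemma 2.1 gives $\xi>0$.

The affine function $\Omega_\xi(\cdot,x)$ is nonpositive on $[v,v']$ and vanishes at $x$, so it vanishes at $v$. Then $\Omega_\xi(v,\cdot)$ vanishes at $v$ and at $x$, hence at $v'$. This means $\xi=\eta(v,v')$. □

## 3 An upper bound

From now on, fix $0<\alpha_-<\alpha_+$. Let $z_{\min}$ and $z_{\max}$ be the extreme values of $z$ on $S$, and set
$$\sigma=\ln(\alpha_+/\alpha_-),\qquad\kappa=z_{\max}/z_{\min}.$$
Let $\nu(\alpha)$ be the number of distinct levels of the local maximum points of $P_\alpha$, and let
$$\bar\nu=\frac1\sigma\int_{\alpha_-}^{\alpha_+}\nu(\alpha)\,\frac{d\alpha}{\alpha}$$
be its mean. The function $\nu$ counts the points in the fibres of a semialgebraic set, so it is measurable.

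**Theorem 3.1** *If $S$ has $E\ge1$ edges, then*
$$\bar\nu\le1+4\,(\lceil\log_2E\rceil+3)\Big(1+\frac{2\ln\kappa}{\sigma}\Big).$$

**Proof** If all stationary pairs have the same level, then $\nu=1$. Otherwise, by Lemma 2.4, their levels are covered by the intervals $I(\xi)$, $\xi\in\mathcal E$. By Lemma 2.1, a stationary pair whose level is interior to $I(\xi)$ has index $\xi$. The interiors and the end points of these intervals therefore form at most $3E$ disjoint *pieces*.

Consider the stationary pairs with level interior to $I(\xi)$. Apply Lemma 2.2 with two points of $\Sigma(\xi)$ of extreme level. It shows that, for all these pairs, $z$ is the same affine function of the level. If this function is constant, only one weight $\alpha=\xi/z^2$ occurs. If it is not, the weight determines the level. So, apart from finitely many weights, each piece contributes at most 1 to $\nu(\alpha)$.

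For a piece $J$, let $D_J$ be the set of the weights in $[\alpha_-,\alpha_+]$ of stationary pairs with level in $J$. Then
$$\sigma\bar\nu\le\sum_{D_J\neq\emptyset}\ln\frac{\sup D_J}{\inf D_J}.\tag{3.1}$$
For each $J$ in the sum choose two such pairs, possibly equal, with weights $\alpha_J$ and $\alpha'_J$. Order all the chosen pairs by level, breaking ties by index. They form a chain of at most $6E$ terms, in which the two pairs of each piece are consecutive. All indices lie in $[\alpha_-z_{\min}^2,\alpha_+z_{\max}^2]$. By Lemma 2.3,
$$\sum_J|\ln(\alpha_J/\alpha_J')|\le\sigma+4(\lceil\log_2E\rceil+3)(\sigma+2\ln\kappa).$$
Taking the supremum over all choices bounds the right-hand side of (3.1). □

**Remark 3.1** Distinct strict local maximum points have distinct levels, since otherwise $f_\alpha$ would be constant on the segment joining them. So $\nu$ bounds their number. Conversely, $\nu(\alpha)$ is finite for all but finitely many $\alpha$, and then different levels belong to different components of the set of local maximum points. Finally, the level of a global maximum point is a subgradient of the convex function $\alpha\mapsto\max_Sf_\alpha$. Hence, for all but countably many $\alpha$, exactly $\nu(\alpha)-1$ of the levels belong to local maxima which are not global.

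The logarithmic factor is not needed for the functions in Cases I–III of [3], even when the sign conditions imposed there are dropped.

**Theorem 3.2** *If $\{h,c,d\}$ has rank at most 2, then $\bar\nu\le1+16\,\sigma^{-1}\ln\kappa$.*

**Proof** We may assume that $h\neq0$ and that $r$ is not constant, since otherwise $\nu=1$. We claim that $\ln z$ has total variation at most $7\ln\kappa$ along any chain. If $d$ is a multiple of $h$, then $z$ is monotone along the chain and the claim holds.

Otherwise $c=\lambda h+\mu d$, so that $r=\mu+(\lambda t+\gamma)/z$ with $\gamma=c_0-\mu d_0$ and $(\lambda,\gamma)\ne(0,0)$. Split the chain into three consecutive parts according to the sign of $\lambda t+\gamma$. The part where it vanishes has at most two terms. Where it is positive, a stationary point minimizes $z$ on its level, and this minimum is a convex function of the level. Where it is negative, the point maximizes $z$, and this maximum is concave. Each outer part thus contributes at most $2\ln\kappa$. At most three steps remain, which proves the claim.

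Since $\ln\alpha=\ln\xi-2\ln z$, the variation of $\ln\alpha$ along the chain in the previous proof is at most $(\sigma+2\ln\kappa)+14\ln\kappa$. The result follows from (3.1). □

## 4 A class of problems with many local maxima

We now show that in rank 3 the logarithmic factor is necessary. Local maxima will be obtained from the following lemma.

**Lemma 4.1** *Let $(x',\alpha')$ and $(x'',\alpha'')$ be stationary pairs with $t'<t''$, and let $\alpha'<\alpha<\alpha''$. Then $P_\alpha$ has a local maximum point with level in $[t',t'']$.*

**Proof** Let $x$ maximize $f_\alpha$ on $S\cap\{t'\le t\le t''\}$. If $t'<t(x)<t''$, then $x$ is the required point.

If $t(x)=t'$, then $x'$ is also a maximizer on this set, because it maximizes $r$ on its level. For $y\in S$ close to $x'$ with $t(y)<t'$, stationarity gives
$$r(y)-r'\le\alpha'\frac{z'}{z(y)}(t'-t(y))\le\alpha\,(t'-t(y)).$$
So $x'$ is a local maximum point on $S$. If $t(x)=t''$, the same argument applies to $x''$, using $\alpha''>\alpha$. □

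### 4.1 Prescribing the weights

Write $j_0,j_1,\dots$ for the binary digits of an integer $j=\sum_kj_k2^k$.

**Theorem 4.1** *Let $N,G$ be positive integers, let $\delta>0$, and let $w_0,\dots,w_{N-1}$ be real numbers with $|w_k|\le2^k$. Set $W(j)=\sum_kw_kj_k$. There are a polytope $S$ and data $h,c,d,c_0,d_0$ such that:*

*i) there are stationary pairs $(x_j,e^{\delta W(j)})$, $0\le j<2^N$, with strictly increasing levels;*

*ii) $0\le\ln z\le\frac\delta2\sum_k(2^k-w_k)$ on $S$;*

*iii) $S$ is described with $3\lceil N/G\rceil$ variables and at most $2^{5G+11}\lceil N/G\rceil$ inequalities. For $G=1$, $8N$ inequalities suffice.*

The polytope is a composition of polyhedral relations, a device used for compact extended formulations in [7]. Each relation is the convex hull of a disjunction [1].

**Proof** Set
$$a_k=e^{\delta(2^k-w_k)/2}\ge1,\quad b_k=e^{\delta(2^k+w_k)/2}\ge1,\quad Z_k=\prod_{i<k}a_i,\quad B_k=\prod_{i<k}b_i .$$
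Since $a_kb_k=e^{\delta2^k}>e^{\delta(2^k-1)}=Z_kB_k$, we can choose $\theta_k$ with
$$B_k/a_k<\theta_k<b_k/Z_k.\tag{4.1}$$

*The points.* We work with triples $y=(t,z,s)$ and the ratio $r=-s/z$. At stage $k$ we have:

- a prism $C_k=\Re\times[1,Z_k]\times[0,K_k]$;
- points $y_j=(t_j,z_j,s_j)\in C_k$, $0\le j<2^k$, with $t_j$ strictly increasing;
- numbers $p_j\in[1,B_k]$, $0\le j<2^k$.

With $r_j=-s_j/z_j$, put
$$\psi_j(y)=s+r_jz-p_j(t-t_j).$$
We start from $y_0=(0,1,0)$, $p_0=1$ and $K_0=1$.

To pass to stage $k+1$, write $a,b,\theta$ for $a_k,b_k,\theta_k$. For $M>0$ to be chosen, let
$$T_k(t,z,s)=(t+M,\ az,\ bs+\theta aMz).$$
Keep the old points and, for $j<2^k$ and $j'=j+2^k$, set $y_{j'}=T_ky_j$ and $p_{j'}=bp_j$. Then $r_{j'}=(b/a)r_j-\theta M$, and substitution gives

$$\psi_{j'}(T_ky)=b\,\psi_j(y),$$
$$\psi_j(T_ky)-\psi_j(y)=M(\theta az-p_j)+(b-1)s+(a-1)r_jz,$$
$$\psi_{j'}(y)-b\,\psi_j(y)=M(bp_j-\theta z)+(1-b)s+b(a^{-1}-1)r_jz .$$

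On $C_k$, the two coefficients of $M$ are at least $\theta a-B_k$ and $b-\theta Z_k$, which are positive by (4.1). The other terms are bounded on $C_k$ and do not depend on $M$. Choose $M>t_{2^k-1}$ so large that both differences are nonnegative on $C_k$ for all $j<2^k$. Then choose $K_{k+1}$ so that $C_k\cup T_kC_k\subseteq C_{k+1}$. For all $j<2^{k+1}$ we have obtained
$$\psi_j(\hat y)\ge b_k^{\,j_k}\,\psi_{j\bmod2^k}(y)\qquad\text{if }y\in C_k,\ \hat y\in\{y,T_ky\}.\tag{4.2}$$

*The polytope.* Let $q=\lceil N/G\rceil$ and take $0=k_0<k_1<\dots<k_q=N$ with $k_i-k_{i-1}\le G$. Let $\Gamma_i$ be the convex hull of all pairs $(y,Uy)$, where $y\in C_{k_{i-1}}$ and
$$U=U_{k_i-1}\circ\dots\circ U_{k_{i-1}},\qquad U_k\in\{\mathrm{id},T_k\}.$$
With $y^0=y_0$, define
$$S=\{(y^1,\dots,y^q):\ (y^{i-1},y^i)\in\Gamma_i,\ i=1,\dots,q\}.$$
The objective function is $\alpha t-s/z$, evaluated at $y^q$. Since $y^q\in C_N$, ii) holds.

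Let $j<2^{k_i}$. Iterating (4.2) gives
$$\psi_j(Uy)\ge\beta\,\psi_{j\bmod2^{k_{i-1}}}(y),$$
where $\beta>0$ depends on neither $U$ nor $y$. This inequality is affine in the pair $(y,Uy)$, so it holds on $\Gamma_i$. Since $\psi_0(y^0)=0$, it follows that $\psi_j(y^q)\ge0$ on $S$ for all $j<2^N$. Equivalently,
$$p_j(t-t_j)+z(r-r_j)\le0\quad\text{on }S.$$
The point $x_j$ with components $y^i=y_{j\bmod2^{k_i}}$ is feasible. Multiplying the last inequality by $z_j$ shows that $x_j\in\Sigma(p_jz_j)$. The corresponding weight is
$$p_j/z_j=\prod_k(b_k/a_k)^{j_k}=e^{\delta W(j)},$$
and i) holds.

*The size.* Each $U$ translates $t$ and acts linearly on $(z,s)$. Hence $(y,\hat y)\in\Gamma_i$ if and only if $(z,s,\hat t-t,\hat z,\hat s)$ lies in the convex hull of a certain set of at most $2^{G+2}$ points of $\Re^5$. Such a hull is described by at most $2^{5G+10}$ facet inequalities and five equations. Thus $S$ is a polytope of the stated size.

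If $G=1$, use instead three variables $\lambda,\zeta,\omega$ at stage $k$, subject to the eight inequalities
$$\lambda\le\zeta\le Z_k\lambda,\qquad 1-\lambda\le z-\zeta\le Z_k(1-\lambda),$$
$$0\le\omega\le K_k\lambda,\qquad 0\le s-\omega\le K_k(1-\lambda),$$
and substitute
$$\hat y=y+\big(M\lambda,\ (a-1)\zeta,\ (b-1)\omega+\theta aM\zeta\big).$$
These conditions say exactly that $y=(1-\lambda)y'+\lambda y''$ and $\hat y=(1-\lambda)y'+\lambda T_ky''$, with $\lambda\in[0,1]$, $y',y''\in C_k$, $\zeta=\lambda z''$ and $\omega=\lambda s''$. The resulting polytope has the same set of final triples $y^q$, so i) and ii) are unchanged. □

### 4.2 Counting in base −2

Say that the step from $j$ to $j+1$ *crosses* a real number $u$ if $W(j)<u<W(j+1)$. Two steps crossing the same $u$ cannot be consecutive, so their closed intervals of levels are disjoint. By Lemma 4.1,
$$\nu(e^{\delta u})\ge\text{the number of steps crossing }u.\tag{4.3}$$
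We obtain many crossings by reading the binary digits of $j$ in base $-2$.

**Example 4.1** For $w=(1,-2,4)$ the sequence $W$ is $0,1,-2,-1,4,5,2,3$. The number $1/2$ is crossed by the short step from 0 to 1 and by the long step from $-1$ to 4.

**Theorem 4.2** *Let $g\ge1$, $l\ge0$ and $G\ge1$ be integers, and let $N=2g+2+l$. Within the size bounds of Theorem 4.1 iii), there exist:*

*i) a problem with $0\le\ln z\le2^{l+1}\sigma$ on $S$ and $\nu(\alpha)\ge2^lg$ for every $\alpha\in[\alpha_-,\alpha_+]$;*

*ii) a problem with $0\le\ln z\le2^{-l}\sigma$ on $S$ and $\bar\nu\ge g/2$.*

**Proof** Take $w_k=(-2)^k$ for $0\le k\le2g$, and consider first these digits alone. For even $k$, the sums $\sum_{i\le k}(-2)^ij_i$ are distinct. They fill the $2^{k+1}$ consecutive integers from $-(2^{k+1}-2)/3$ to $(2^{k+2}-1)/3$. Extend the range for $k=2g$ by $1/2$ at both ends. This gives a real interval $J$ of length $2^{2g+1}$.

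Fix $k\in\{2,4,\dots,2g\}$ and cut $J$ into cells of length $2^{k+1}$. Fix the digits above position $k$, and let $Y$ be their contribution to $W$. As the other digits vary, $W$ runs through the integers of one cell, and every cell arises in this way.

Consider the step in which the digits $j_k\dots j_0$ change from $01\dots1$ to $10\dots0$; we say that it has *order* $k$. In this step $W$ rises from $Y-(2^k-1)/3$ to $Y+2^k$. These two values lie at distance
$$\epsilon_k=2^k/3+1/6$$
from the left and the right end of the cell, respectively. Therefore:

(∗) every $u\in J$ at distance greater than $\epsilon_k$ from the ends of the cells is crossed by a step of order $k$.

i) We cover the remaining points by a second copy of the sequence, shifted as in the one-third trick for dyadic grids. Let
$$w_{2g+1}=\Delta=2^{2g+1}/3+1/2,$$
and let $w_k=0$ for the last $l$ digits.

For $k\in\{2,4,\dots,2g\}$, the number $(2^{2g+1}-2^{k+1})/3$ is a multiple of $2^{k+1}$. Hence the distance from $\Delta$ to the nearest multiple of $2^{k+1}$ is $2^{k+1}/3+1/2$, which exceeds $2\epsilon_k$. So, if $u\in J\cap(J+\Delta)$, then (∗) applies to $u$ or to $u-\Delta$. Thus $u$ is crossed by a step of order $k$ for each of the $g$ values of $k$ and each of the $2^l$ choices of the last digits.

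The interval $J\cap(J+\Delta)$ has length $2^{2g+2}/3-1/2\ge4^g$. Take $\delta=\sigma/4^g$. By (4.3), $\nu\ge2^lg$ on a closed interval of weights of logarithmic length $\sigma$. Multiplying $h$ by a positive constant moves this interval to $[\alpha_-,\alpha_+]$. Since $\sum_kw_k\ge0$, Theorem 4.1 ii) gives $\ln z\le\delta2^{N-1}=2^{l+1}\sigma$.

ii) After the first $2g+1$ digits, append instead $l$ digits with $w_k=2^k$. They produce $2^l$ translates of $J$, which tile an interval of length $2^{2g+1+l}$. Since $2\epsilon_k\le2^k$, (∗) shows that the steps of each of the $g$ orders cross at least half of this interval.

Take $\delta=\sigma/2^{2g+1+l}$ and rescale $h$ as before. Then (4.3) gives $\bar\nu\ge g/2$. The appended digits contribute nothing to the bound in Theorem 4.1 ii), so $\ln z\le\delta2^{2g+1}=2^{-l}\sigma$. □

**Corollary 4.1** *Let $[\alpha_-,\alpha_+]=[1,2]$. Every problem with $m$ inequalities and $1\le z\le4$ on $S$ has $\bar\nu\le20m+61$. If $m\ge32$ is a multiple of 16, one of these problems has $\nu(\alpha)\ge m/16-1$ for every $\alpha\in[1,2]$.*

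**Proof** Apply Theorem 3.1 with $E\le2^m$, and Theorem 4.2 i) with $G=1$ and $l=0$. □

**Remark 4.1** With $g=G=1$, Theorem 4.2 i) gives $2^{m/8-4}$ local maxima with $m=8(l+4)$ inequalities. We may keep $\kappa\le2$ by taking $\sigma=2^{-l-1}\ln2$. By Theorem 3.1, for bounded $\kappa$, exponentially many local maxima can occur only on an exponentially small part of a fixed interval of weights.

### 4.3 The exact order

**Theorem 4.3** *Let $n\ge3$, $m\ge3n$, $R>0$ and $H=n\log_2(m/n)$. Consider the problems on polytopes with at most $n$ variables, at most $m$ inequalities and $\ln\kappa\le R\sigma$.*

*i) Each of them satisfies $\bar\nu\le25\,(1+R)H$.*

*ii) If $H\ge210\,(4+|\log_2R|)$, one of them satisfies $\bar\nu\ge(1+R)H/2520$. If in addition $R\ge2$, it satisfies $\nu(\alpha)\ge(1+R)H/2520$ for every $\alpha\in[\alpha_-,\alpha_+]$.*

**Proof** i) The case in which $S$ is a point is trivial. In $n'\le n$ variables, an edge is determined by $n'-1$ active constraints. Hence $E\le\binom mn\le(em/n)^n$ and $\log_2E\le2H$. Since $H>4$, we have $\lceil\log_2E\rceil+3\le3H$, and Theorem 3.1 gives the bound.

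ii) Set
$$\mu=\log_2(m/n),\qquad G=\max\{1,\lfloor(\mu-11)/5\rfloor\},\qquad N^*=\lfloor n/3\rfloor\,G.$$
By Theorem 4.1 iii), a construction with at most $N^*$ digits uses at most $n$ variables and $m$ inequalities. Since $G\ge\mu/21$ and $\lfloor n/3\rfloor\ge n/5$, we have
$$N^*\ge H/105\ge8+2|\log_2R|.$$
Let $l=\lfloor\log_2R\rfloor-1$ if $R\ge2$, and $l=\max\{0,\lceil-\log_2R\rceil\}$ otherwise. Then $l\le N^*/2-3$, so that
$$g=\lfloor(N^*-l-2)/2\rfloor\ge N^*/4\ge H/420.$$
If $R\ge2$, use Theorem 4.2 i) and $2^l>R/4\ge(1+R)/6$. If $R<2$, use Theorem 4.2 ii) and $1/2>(1+R)/6$. In both cases $\ln\kappa\le R\sigma$ and the bound follows. □

## 5 A bisection method

The inequalities of Section 2 also allow us to find all the local maximum values without visiting all the stability intervals. Let $S=\{x:Ax\le b\}$. Assume that the data, including $\alpha_-$ and $\alpha_+$, are rational with encoding length $L$. We use the standard facts that linear programs can be solved in polynomial time, that vertices have polynomial encoding length, and that continued fractions find a fraction of least denominator in a rational interval in polynomial time [13].

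The set $\Sigma(\xi)$ is nonempty, by the argument used for skew-symmetric preferences in [6]. Indeed, the matrix $(\Omega_\xi(v,v'))$ indexed by the vertices of $S$ is skew-symmetric. The minimax theorem gives a convex combination $x$ of vertices with $\Omega_\xi(v,x)\le0$ for every vertex $v$.

By duality, $x\in\Sigma(\xi)$ if and only if $Ax\le b$ and there is $\pi\ge0$ with
$$A^T\pi=\xi h+z(x)c-(c^Tx+c_0)d,$$
$$b^T\pi\le\xi h^Tx-c_0z(x)+d_0(c^Tx+c_0).$$
This system is linear in $(x,\pi)$. Let $x(\xi)$ be the solution returned by a fixed polynomial algorithm, and let $\alpha(\xi)=\xi/z(x(\xi))^2$.

Let $X=[\alpha_-z_{\min}^2,\alpha_+z_{\max}^2]$. Let $Q\le 2^{\mathrm{poly}(L)}$ be a bound for the denominators of the numbers in $\mathcal E$. Let $D$ be the least positive integer such that $D$ bisections of $X$ give intervals shorter than $Q^{-2}$. Both $D$ and $\ln\kappa$ are polynomially bounded in $L$.

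**An algorithm for problem $P_\alpha$, $\alpha_-<\alpha<\alpha_+$**

**Step 0** Put $X$ on a list, with depth 0.

**Step 1** If the list is empty, STOP and return the recorded points. Otherwise remove an interval $[\xi',\xi'']$ from the list, record $x(\xi')$ and $x(\xi'')$, and set $\rho=\xi''/\xi'$. If the two points have different levels and
$$\rho^{-2}\min(\alpha(\xi'),\alpha(\xi''))\le\alpha\le\rho^2\max(\alpha(\xi'),\alpha(\xi'')),\tag{5.1}$$
GO TO Step 2. Otherwise repeat Step 1.

**Step 2** If the depth is less than $D$, put the two halves of the interval on the list, with depth increased by 1, and GO TO Step 1. Otherwise GO TO Step 3.

**Step 3** Find the fraction $\xi^*\in[\xi',\xi'']$ with denominator at most $Q$. Compute points $x^-,x^+$ of least and greatest level in $\Sigma(\xi^*)$. Record a point of $[x^-,x^+]$ with $z=\sqrt{\xi^*/\alpha}$, if there is one. GO TO Step 1.

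**Theorem 5.1** *Let the data be rational and $S$ bounded. For every $\alpha\in(\alpha_-,\alpha_+)$, each local maximum value of $P_\alpha$ is the value of $f_\alpha$ at a recorded point. In particular, the best recorded point is a global maximum point. If $\ln\alpha$ is uniformly distributed, the algorithm solves on average $O(D^2(1+\sigma^{-1}\ln\kappa))$ linear programs, each of size polynomial in $L$.*

**Proof** Suppose that an interval reaches Step 3, and let $t'<t''$ be the levels of $x(\xi')$ and $x(\xi'')$. By Lemmas 2.4 and 2.1, each level in $(t',t'')$ belongs to $I(\xi)$ for some $\xi\in\mathcal E\cap[\xi',\xi'']$. Distinct fractions with denominators at most $Q$ differ by at least $Q^{-2}$. So $\xi^*$ exists, is unique, and satisfies $(t',t'')\subseteq I(\xi^*)$.

Let $x$ be a local maximum point. If it has the level of some recorded point $x(\xi)$, it has the same value, by Lemma 2.1. Assume that this does not happen. The index of $(x,\alpha)$ is interior to $X$, so $t(x)$ lies strictly between the two levels associated with $X$. Any interval with this property satisfies (5.1), by Lemma 2.2. If it is bisected, one of its halves has the same property. Hence such an interval reaches Step 3.

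There $t(x)$ is interior to $I(\xi^*)$, so $\alpha z(x)^2=\xi^*$. By Lemmas 2.1 and 2.2, the point of $[x^-,x^+]$ at level $t(x)$ has the same $r$ and $z$ as $x$. If $z$ is not constant on the segment, this is the recorded point. If $z$ is constant, the whole segment is stationary for $\alpha$, so $f_\alpha$ is constant on it. This proves the first assertion.

For the count, consider all $2^i$ intervals of depth $i$. Call one *proper* if its two associated levels differ. The level of $x(\xi)$ is nondecreasing in $\xi$. If three subdivision points have the same level, the middle one is therefore not an end of a proper interval. It follows that the ends of the proper intervals give a chain with at most $2^i+1$ terms.

Set $\Lambda=\sigma+2\ln\kappa$. The logarithms of the first and the last weight of this chain differ by at most $\Lambda+2\ln\kappa\le2\Lambda$. The weights satisfying (5.1) form an interval of logarithmic length
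$$|\ln(\alpha(\xi'')/\alpha(\xi'))|+4\ln\rho.$$
By Lemma 2.3, these lengths add up, over the proper intervals of depth $i$, to at most $(4i+6)\Lambda$. So the mean number of visits to Step 2 is at most
$$\sum_{i=0}^D(4i+6)\frac\Lambda\sigma=(D+1)(2D+6)\frac{\Lambda}{\sigma}.$$
Each visit causes a bounded number of linear programs to be solved, and none of them involves $\alpha$. □

**Remark 5.1** Suppose that $\alpha$ is rounded to a rational number in $(\alpha_-,\alpha_+)$, changing $\ln\alpha$ by at most $2^{-D}\sigma$. Polynomially many digits suffice. There are fewer than $2^{D+1}$ tests (5.1), so the last bound increases by at most 4. The recorded values each involve one square root and can be compared exactly in polynomial time. The mean number of bit operations is then at most $(1+1/\sigma)\,\mathrm{poly}(L)$.

## 6 Conclusion

Pseudoconcavity excludes non-global local maxima. Without it there may be exponentially many, but their mean number over a fixed interval of weights, for a fixed range of the denominator, is bounded in rank 2. In rank 3 its largest value has order $n\log(m/n)$, under the conditions of Theorem 4.3. For $R\ge2$ this many can be present for all the weights in the interval.

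Our results concern bounded feasible regions, and the bound for the algorithm is an average: for a prescribed weight the problem remains NP-hard. For a linear function plus a fixed number $k$ of independently weighted ratios, products of the examples in Corollary 4.1 give $\Omega(m^k)$ local maxima throughout a box of weights. Whether a matching upper bound holds for $k\ge2$ is left open.
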